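# Coordinate-Wise Backtracking Can Make Accelerated Coordinate Gradient Descent Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aberdam and Beck minimize the sum of a convex quadratic and a non-separable convex function by applying a monotone accelerated coordinate method to the forward–backward envelope. Their rates assume known coordinate Lipschitz constants, while their experiments estimate these constants by backtracking. We prove that the rates do not extend to the backtracking method, for a range of parameters that includes those of their synthetic experiments. In every sufficiently large dimension $n$, we construct a linear program on which backtracking needs $e^{\Omega(n)}$ iterations to reach an accuracy that the method with fixed constants reaches in polynomially many. This holds with probability at least $0.9$ under uniform sampling, and always under cyclic and shuffled orders. For uniform sampling and a valid smoothing parameter, we prove a matching $e^{O(n)}$ upper bound. We also show that their $O(1/k^{1.5})$ guarantee, which involves the radius of the initial level set, fails for the backtracking method. Changing one step size restores the accelerated rate.

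**Keywords** Coordinate gradient descent · Backtracking · Forward–backward envelope · Lower bounds

**Mathematics Subject Classification** 90C25 · 65K05

## 1 Introduction

Accelerated coordinate methods use one Lipschitz constant per coordinate. When these constants are unknown, it is natural to start with small estimates and to increase an estimate whenever a sufficient decrease test fails. For full-gradient methods, which have a single estimate, this costs only a constant factor in the rate [2].

Aberdam and Beck [1] use such a procedure for minimizing $F=f+g$, where $f$ is a convex quadratic and $g$ is convex and non-separable. Their method, MACGD-FB, takes accelerated coordinate steps on the forward–backward envelope with smoothing parameter $\mu$. For known constants, they prove two rates:

- an $O(n^2\|x^0-x^*\|^2/(\mu k^2))$ rate for the envelope [1, Theorem 4.2];
- an $O(1/k^{1.5})$ rate for $F$, with a constant that depends on the radius $R$ of the initial level set [1, Theorem 4.3].

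The variant used in their experiments, [1, Algorithm 3], backtracks and is given no rate.

One might expect it to inherit both rates. When $\mu$ is valid, each estimate increases a bounded number of times, all estimates stay within a constant factor of $1/\mu$, and the envelope never increases. We show that the loss can nevertheless be exponential.

**Main contributions** The lower bounds require $n$ to be large and the backtracking parameters to satisfy Assumption 2 below.

- We construct a linear program on which the error stays above $\|x^0-x^*\|^2/(20\mu n^{200})$ for $e^{\Omega(n)}$ iterations (Theorem 4.1). This holds with probability at least $0.9$ under uniform sampling, and always under cyclic and shuffled orders. Hence no bound $\mathrm{poly}(n)\|x^0-x^*\|^2/(\mu k^p)$ holds for any $p>0$.
- Under uniform sampling, for every $K$ between $n^{150}$ and $e^{cn}$, we give an instance on which, with probability at least $0.9$, the first $K$ iterates all have error $\Omega(R^2/(\mu n^{40}K^{4/3}))$ (Theorem 4.2). Hence the $O(1/k^{1.5})$ guarantee fails as well.
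- For uniform sampling and valid $\mu$, we prove that backtracking loses at most a factor $e^{O(n)}$, with probability at least $0.9$. The loss disappears if the auxiliary sequence uses a fixed constant (Theorem 5.1).

The construction is best understood by regarding the estimates as masses. A heavy coordinate hits a constraint and pushes a light coordinate to a higher speed than its own. When the light coordinate hits the next constraint, backtracking increases its mass while preserving its speed. The process then repeats.

**Related Work** Accelerated coordinate descent with known constants was developed in [6, 9, 11]. Nesterov [11] also analyzed adaptive coordinate constants for the non-accelerated method. Chorobura and Necoara [4] extended the approach of [1] to other smoothing techniques. The known lower bounds closest in subject concern different phenomena: Lee and Sidford [9] show that the accelerated rate is optimal in a span model, and Sun and Ye [14] prove a polynomial gap between cyclic and randomized coordinate descent.

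A changing metric is a known difficulty. Variable-metric Fejér arguments pay the product of the successive metric changes [5], and a factor exponential in the dimension appears in an analysis of diagonal AdaGrad on unbounded domains [10]. Orabona and Pál [12] show that online mirror descent with varying steps can fail on such domains. Our upper bound is a stochastic version of the product argument. Our main result is that an exponential loss actually occurs, on a fixed convex problem and with the metric chosen by the usual decrease test. We know of no earlier result of this kind. The geometrically scaled chain of inequalities is reminiscent of the Klee–Minty construction [8].

## 2 Problem Formulation

We consider
$$\min_{x\in\mathbb R^n}\{F(x)\equiv f(x)+g(x)\},\qquad f(x)=\tfrac12x^TMx+b^Tx. \tag{P}$$

**Assumption 1** The matrix $M$ is positive semidefinite, and $g$ is proper, closed, convex and nonnegative. The optimal set $X^*$ is nonempty. The smoothing parameter $\mu>0$ is valid, meaning that $\mu\lambda_{\max}(M)<1$.

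The forward–backward envelope is
$$H(x)=\min_v\Big\{f(x)+\langle\nabla f(x),v-x\rangle+g(v)+\tfrac1{2\mu}\|v-x\|^2\Big\},$$
and we denote the minimizing $v$ by $T(x)$. Under Assumption 1, $H$ is convex and $1/\mu$-smooth, it has the same minimizers and optimal value $F^*$ as $F$, and $F(T(x))\le H(x)$. See [7, 13] and [1, Theorem 3.1].

### 2.1 The Backtracking Method

Algorithm 3 of [1] has two rules that reduce $\mu$ and restart. Under Assumption 1 neither is ever invoked, by the descent lemma and [1, Theorem 4.4(a)]. The algorithm therefore takes the following form.

> **Algorithm 1: MACGD-FB with backtracking, for valid $\mu$**
>
> **Initialization:** Choose $x^0$, $\alpha\in(0,1)$ and $\gamma>1$. Set $z^0=x^0$, $\theta_0=1$ and $L_1=\dots=L_n=\alpha/\mu$.
>
> **Step $k$:**
> 1. Select $i=i_k$. Put $y^k=(1-\theta_k)x^k+\theta_kz^k$, $s_k=\partial_iH(y^k)$ and $r_k=\partial_iH(x^k)$.
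> 2. Multiply $L_i$ by $\gamma$ zero or more times, until the *trial points* $\tilde x=y^k-(s_k/L_i)e_i$ and $w=x^k-(r_k/L_i)e_i$ satisfy
> $$H(\tilde x)\le H(y^k)-\frac{s_k^2}{2L_i},\qquad H(w)\le H(x^k)-\frac{r_k^2}{2L_i}.\tag{2.1}$$
> 3. Set $z^{k+1}=z^k-\dfrac{s_k}{n\theta_kL_i}e_i$.
> 4. Let $x^{k+1}$ minimize $H$ over $\{\tilde x,w\}$, breaking ties arbitrarily.
> 5. Define $\theta_{k+1}>0$ by $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$.

Let $\bar L=\alpha\gamma^{l_*}$ be the first term of $\alpha,\alpha\gamma,\alpha\gamma^2,\dots$ that is at least $1$. By smoothness, $\alpha\le\mu L_i\le\bar L$ at all times. The recursion for $\theta_k$ gives
$$\frac1{k+1}\le\theta_k\le\frac2{k+2},\qquad 1-\theta_{k+1}\le\frac{\theta_{k+1}}{\theta_k}\le1.\tag{2.2}$$

Sections 3 and 4 use the following condition.

**Assumption 2** $\alpha\le0.1$ and $\bar L/\gamma\le0.97$.

The second inequality says that no term $\alpha\gamma^l$ lies in $(0.97,1)$. The values $\alpha=0.1$ and $\gamma=1.5$ of [1, Sect. 5.1] satisfy the assumption, since $\bar L/\gamma\approx0.76$.

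We treat two index rules. Under *uniform sampling*, the indices are independent and uniform. In a *sweeping order*, each batch $i_{ln},\dots,i_{ln+n-1}$ is a permutation of the coordinates. The latter includes the cyclic and cyclic shuffle rules of [1].

### 2.2 Notations

We write $a_+=\max\{a,0\}$, and $P_C$ for the projection onto $C$. Step $k$ is *accepted* ($\chi_k=1$) if $\tilde x$ is chosen, and *rejected* ($\chi_k=0$) otherwise. The *stride* is
$$d^k=y^k-x^k=\theta_k(z^k-x^k).$$
When $\operatorname{dom}g$ is closed, we put
$$\operatorname{err}(x)=\min\{F(P_{\operatorname{dom}g}(x)),F(T(x))\}-F^*.$$
A lower bound on $\operatorname{err}(x)$ is also a lower bound on $H(x)-F^*$. As in [1], the level-set radius is
$$R=\sup\{\|x-x^*\|:H(x)\le H(x^0),\ x^*\in X^*\}.$$
Positive constants $c,c_0$ and all implied constants depend only on $\alpha$ and $\gamma$. In Sects. 3 and 4, $n$ is sufficiently large in terms of these two parameters.

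## 3 A Chain-Constrained Linear Program

Our instances have $M=0$, and $g$ is the indicator of a polyhedron $C$. Every $\mu>0$ is then valid. We take $\mu=1$. For another $\mu$, replacing $b$ by $b/\mu$ divides $F$, $H$ and all $L_i$ by $\mu$ and leaves the iterates unchanged.

Set
$$q=\frac{0.6}{\alpha},\qquad A=\frac q{\sqrt{1+q^2}},\qquad B=\frac1{\sqrt{1+q^2}},\qquad \rho=\Big(\frac1q+\frac{\alpha q}{\bar L}\Big)^{-1}.$$
Since $q\ge6$, Assumption 2 gives
$$B^2<\alpha,\qquad A^2\ge\tfrac{36}{37}>\bar L/\gamma,\qquad\rho>1.3.\tag{3.1}$$

**Definition 3.1** Let $3\le m<n$ and $h\ge n^{100}$. Put $u=m+1$ and
$$h_j=h\rho^{j-1},\qquad\beta_1=h^2/n^8,\qquad\beta_j=5qh_j\quad(2\le j\le m),\qquad\delta=\frac{h^2}{2\beta_m}.$$
Let $Q$ be the polyhedron given by
$$\begin{aligned}
\operatorname{lev}_j(x)&\equiv A(x_j-\beta_j)-Bx_{j+1}\le0&&(1\le j<m),\\
\operatorname{stop}_j(x)&\equiv x_j-\beta_j-h_j\le0&&(1\le j<m),\\
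\operatorname{cap}(x)&\equiv x_u+\delta x_m-h^2\le0,
\end{aligned}$$
together with $x_j\ge0$ for $2\le j\le m$ and $x_i=0$ for $i>u$. The instance is
$$b=-e_1-e_u,\qquad C=Q-b,\qquad x^0=0\in C.$$

Its envelope satisfies
$$H(x)=b^Tx-1+\tfrac12\operatorname{dist}(x,Q)^2,\qquad\nabla H(x)=b+\varphi(x),\qquad\varphi(x)\equiv x-P_Q(x).\tag{3.2}$$

The lever $\operatorname{lev}_j$ passes motion from coordinate $j$ to coordinate $j+1$, after which $\operatorname{stop}_j$ halts coordinate $j$. Coordinate $u$ supplies a steady decrease of $H$, so that momentum steps are accepted. The cap converts a large value of $x_m$ into a large error.

**Remark 3.1** (Cost of the prox) After an affine change of each coordinate, projection onto $C$ is a weighted isotonic regression with interval bounds. Pooling adjacent violators [3] solves it in $O(n)$ arithmetic operations, which is the cost sought in [1, Remark 4.2].

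**Lemma 3.1** *We have $F^*\ge-2h^2$, and some $x^*\in X^*$ has $\|x^*\|\le2h^2$. If $H(x)\le H(0)$, then:*

(i) *$T(x)$ and $P_C(x)$ are within distance $2h$ of $x$, and $\|x\|=O(h^2+h_m)$;*

(ii) *if $x_u\le h^2/8$ or $x_m\ge\beta_m/2$, then $\operatorname{err}(x)\ge h^2/5$.*

*Proof* On $Q$ we have $x_1\le\beta_1+h$ and $x_u\le h^2$. Both bounds are attained at the point $(\beta_1+h)e_1+qh\,e_2+h^2e_u\in Q$. Translating it by $-b$ proves the first statement.

(i) We have $F(T(x))+\frac12\|x-T(x)\|^2=H(x)\le0$. Hence $\|x-P_C(x)\|\le\|x-T(x)\|\le2h$ and $F(T(x))\le0$. The last inequality bounds coordinates $1$ and $u$ of $T(x)$ by $O(h^2)$ in absolute value. The cap then bounds coordinate $m$ by $O(h_m)$, and the stops bound the others by a geometric sequence.

(ii) Every $v\in C$ satisfies $F(v)-F^*\ge h^2+1-v_u\ge\delta v_m$. Apply this to the two points in (i), using $2h\delta\le h^2/30$. □

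Only a few constraints matter at any given time. For $1\le j<m$, call $\operatorname{stop}_1,\dots,\operatorname{stop}_j,\operatorname{lev}_j$ the *walls of stage $j$*. Their gradients $a_\omega$ are unit vectors with nonnegative pairwise inner products. We say that coordinate $i$ *owns* $\operatorname{stop}_i$ and $\operatorname{lev}_i$. Let $\Omega_j$ consist of the points with
$$x_i\ge\beta_i-2h_i\quad(i\le j),\qquad0\le x_{j+1}\le\beta_{j+1},\qquad x_u\le h^2/2,$$
and all other coordinates zero.

**Lemma 3.2** *Let $x\in\Omega_j$, and let $\omega$ range over the walls of stage $j$. Then:*

(i) *$\varphi(x)=\sum_\omega\lambda_\omega a_\omega$ with $0\le\lambda_\omega\le\omega(x)_+$;*

(ii) *$\varphi_i(x)\ge A\,\omega(x)_+$ if $i$ owns $\omega$;*

(iii) *if $\operatorname{stop}_j(x)\le0$, then $\lambda_\omega=\omega(x)_+$ for all $\omega$, and $\operatorname{dist}(x,Q)^2=\sum_\omega\omega(x)_+^2$.*

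*Proof* Let $x'$ be the projection of $x$ onto the polyhedron defined by the walls alone. For $i<j$ we have $x_i'=\min\{x_i,\beta_i+h_i\}$. The pair $(x_j,x_{j+1})$ is either unchanged or moves to a boundary point with
$$x'_j\ge\beta_j,\qquad x_{j+1}\le x'_{j+1}\le\max\{x_{j+1},qh_j\}.$$
Thus $x'\in\Omega_j$. The earlier levers hold at $x'$ because $\beta_{i+1}-2h_{i+1}\ge qh_i$. The remaining constraints of $Q$ hold throughout $\Omega_j$. Hence $x'=P_Q(x)$, which gives the representation in (i) with $\lambda_\omega\ge0$.

If $\lambda_\omega>0$, then $\omega(x')=0$, so $\omega(x)=a_\omega^T\varphi(x)\ge\lambda_\omega$. This proves (i).

For (ii), use $\omega(x)\le a_\omega^T\varphi(x)$ and $\varphi_i(x)\ge0$. For a stop, $a_\omega^T\varphi(x)=\varphi_i(x)$. For the lever, it equals $\lambda_{\operatorname{lev}_j}+A\lambda_{\operatorname{stop}_j}\le\varphi_j(x)/A$.

In case (iii), projecting the pair onto the lever's half-plane cannot increase $x_j$, so it already satisfies $\operatorname{stop}_j\le0$. □

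## 4 Lower Bounds

### 4.1 The Initial Motion

Let $t_j$ be the first time $k$ with $x_j^k\ge\beta_j-h_j$. Call an index sequence *fair* if every $n^2$ consecutive terms contain all $n$ coordinates. The routine proof of the next lemma is in Appendix A.

**Lemma 4.1** *As long as the indices are fair, $t_1$ is reached by time $h/n^2$, and $t_1\ge h/n^4$. Up to time $t_1$, only coordinates $1$ and $u$ move, all $L_i$ equal $\alpha$, $x^k\in Q$, and $x_u^k=O(h^2/n^5)$. For $i\in\{1,u\}$,*
$$c\,hn^{-6.5}\le d_i^{t_1}\le O(hn^{-3.5}).$$

The target stride for coordinate $j$ is $\sigma_j=\rho^{j-1}d_1^{t_1}$. By Lemma 4.1,
$$n^{-7}h_j\le\sigma_j\le n^{-3}h_j.\tag{4.1}$$
We also need an elementary fact about decrements that do not overshoot.

**Lemma 4.2** *Let $\zeta,\eta\ge0$. Suppose that, for at most $N$ steps, $0\le\kappa_k\le(a_k+\zeta)_+$ and $a_{k+1}\le a_k-\kappa_k+\eta$. Then $\sum_k\kappa_k\le(a_0+\zeta)_++N\eta$. If also $a_{k+1}\ge a_k-\kappa_k-\eta$, then $a_k\ge\min\{a_0,-\zeta\}-N\eta$.*

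*Proof* For the first claim, sum $(a_{k+1}+\zeta)_+\le(a_k+\zeta)_+-\kappa_k+\eta$. For the second, use $a_k-\kappa_k\ge\min\{a_k,-\zeta\}$ and induction. □

### 4.2 Amplification of the Stride

**Lemma 4.3** *There is $c_0>0$ with the following property. Suppose that $m\le c_0n$ and $h_m\le e^{n/2}$. For every sweeping order, and with probability at least $0.95$ under uniform sampling, the conclusions of Lemma 4.1 hold and*
$$t_1\le t_m\le h/n,\qquad x_u^k\le h^2/8\ \ (k\le t_m),\qquad x_m^{t_m}\le\beta_m,\qquad\tfrac12\sigma_m\le d_m^{t_m}\le2\sigma_m.$$

*Proof* Put $N=n^{13}$, $\eta_i=n^{-40}h_i$ and $E_i=N\eta_i$. By (4.1),
$$E_i\le n^{-20}\sigma_i,\qquad NE_i\le n^{-7}\sigma_i.$$
Stage $j$ consists of the steps $t_j\le k<t_{j+1}$. Its *first part* ends at the first time $t_j'$ with $x_j^{t_j'}\ge\beta_j+h_j/2$. During stage $j$, write
$$p^k=\operatorname{lev}_j(x^k),\qquad\pi^k=\operatorname{lev}_j(y^k),\qquad\nu^k=\pi^k-p^k=Ad_j^k-Bd_{j+1}^k.$$
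For $k$ in the first part of stage $j$, define
$$\xi_k=\frac{A\,\pi^k_+}{n\bar L\sigma_j}\big(\mathbf 1[i_k=j+1]-\mathbf 1[i_k=j]\big).$$
Put $\xi_k=0$ at other times, and let $S_k=\sum_{l<k}\xi_l$. Let $\tau$ be the first time $k$ at which $k=t_m$, or $k=t_1+N$, or $|S_k|>1/4$, or $i_0,\dots,i_{k-1}$ is not fair. Lemma 4.1 gives $\tau\le h/n$.

Call a state in stage $j$ *regular* if:

- $|d_i|\le h_i/n^2$ for $i\le j+1$, and $x_i\ge\beta_i-\frac32h_i$ for $i\le j$;
- $0\le x_{j+1}\le\beta_{j+1}-\frac12h_{j+1}$ and $z_{j+1}\ge0$;
- $x_i=z_i=0$ and $L_i=\alpha$ for $i>j+1$, $i\ne u$;
- $x_u\le h^2/8$, $n^{-7}h\le d_u\le h/2$, and $\operatorname{dist}(x,Q)\le\eta_1$.

In Steps 1–3 we prove, by induction on time up to $\tau$, that all states are regular and that
$$\tfrac12\sigma_j\le d_j^{t_j}\le2\sigma_j\tag{4.2}$$
for every $t_j$ reached. The state at $t_m$ is counted in stage $m-1$. Lemma 4.1 starts the induction. All sums below run over the steps already made.

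*Step 1: One step from a regular state.* Both $x^k$ and $y^k$ lie in $\Omega_j$. Every wall satisfies $\omega(x^k)\le\eta_1$, so
$$\omega(y^k)\le a_\omega^Td^k+\eta_1.\tag{4.3}$$
Lemma 3.2 gives $\varphi_i(y^k)=O(h_i/n^2)$ for $i\le j+1$, and we also have $\|\varphi(x^k)\|\le\eta_1$. Moreover, $\varphi_{j+1}\le0$ on $\Omega_j$. Hence all trial points lie in $\Omega_j$, and each coordinate $i\le j+1$ of $x$ moves by $o(h_i)$. The second and third regularity conditions persist, where the upper bound on $x_{j+1}$ uses the definition of $t_{j+1}$.

Let $\kappa_i^k=\mathbf 1[i_k=i]\,\varphi_i(y^k)/(nL_i)$, with $L_i$ taken after backtracking. The updates give
$$d^{k+1}=\frac{\theta_{k+1}}{\theta_k}\Big(d^k-\frac{s_k}{nL_{i_k}}e_{i_k}\Big)-\theta_{k+1}(x^{k+1}-x^k).$$
Since $\theta_k\le2n^{-96}$ and $\eta_i\ge1$, we obtain for $i\le j+1$
$$d_i^{k+1}=d_i^k-\kappa_i^k+O(\eta_i),\qquad x_i^{k+1}=x_i^k+\chi_k(d_i^k-n\kappa_i^k)+O(\eta_i).\tag{4.4}$$

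Likewise, $\partial_uH=-1$ on $\Omega_j$, so $d_u$ changes by $O(\eta_1)$ per step. Each of $x_1$ and $x_u$ grows by at most $h$ per step. Since $H(x^{k+1})\le H(x^{t_1})$ and $x^{t_1}\in Q$, formula (3.2) gives
$$\operatorname{dist}(x^{k+1},Q)\le2\sqrt{Nh}\le\eta_1.$$
Together with Lemma 4.1, these estimates preserve the fourth regularity condition.

*Step 2: Bounds on the strides.* During stage $i$, the stride $d_{i+1}$ starts at zero and $\kappa_{i+1}^k\le0$. Thus $d_{i+1}^k\ge-O(E_i)$ in that stage. By Lemma 3.2(i) and (4.3), in stage $i$ and in all later stages,
$$0\le\varphi_i(y^k)\le2\big(d_i^k+O(E_i)\big)_+.$$
Lemma 4.2, (4.2) and (4.4) now yield, for $k\ge t_i$,
$$-O(E_i)\le d_i^k\le3\sigma_i,\qquad\sum_{k\ge t_i}\kappa_i^k\le3\sigma_i.\tag{4.5}$$
Consequently $x_i^k\ge x_i^{t_i}-O(NE_i+n\sigma_i)\ge\beta_i-\frac32h_i$.

Within stage $j$ we have
$$\nu^{k+1}=\nu^k-A\kappa_j^k-B|\kappa_{j+1}^k|+O(\eta_j),\tag{4.6}$$
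and $B|\kappa_{j+1}^k|\le(\nu^k+\eta_1)_+$. Applying Lemma 4.2 from any time $l$ of the stage, and summing within the stage, gives
$$B\sum_{k\ge l}|\kappa_{j+1}^k|\le\nu^l_++O(E_j).\tag{4.7}$$
With $l=t_j$, this shows that $d_{j+1}^k=O(\sigma_j)$. All regularity conditions have now been verified.

We record two consequences. First, for times $l\le k$ in stage $j$ and $i\in\{j,j+1\}$,
$$x_i^k-x_i^l=\sum_{l\le t<k}\chi_td_i^t+O(n\sigma_j),\qquad p^k-p^l=\sum_{l\le t<k}\chi_t\nu^t+O(n\sigma_j).\tag{4.8}$$
Second, $\pi_+^k=O(\sigma_j)$, so $\xi_k=O(1/n)$ and $|S_k|\le1/3$ for $k\le\tau$.

*Step 3: The gain in one stage.* In the first part of stage $j$, Lemma 3.2(iii) applies to $x^k$, $y^k$ and all trial points.

Along coordinate $j+1$, the envelope is $B^2$-smooth on the trial segments. Since $B^2<\alpha$, both tests pass and **$L_{j+1}$ remains $\alpha$**.

Now let $i_k=j$, and suppose that $\pi^k$ exceeds a sufficiently large constant. Then $s_k\ge A\pi^k-1>0$, and decreasing coordinate $j$ of $y^k$ lowers $H$ by at most $(\pi^k)^2/2$. By (3.1), this is less than $s_k^2/(2L_j)$ whenever $L_j\le\bar L/\gamma$. Hence **the step uses $L_j=\bar L$**. For smaller $\pi^k$ we have $\kappa_j^k=O(1)$. In all cases,
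$$\kappa_j^k=\mathbf 1[i_k=j]\frac{A\pi^k_+}{n\bar L}+O(1),\qquad\kappa_{j+1}^k=-\mathbf 1[i_k=j+1]\frac{B\pi^k_+}{n\alpha}.$$
The weighted stride $Y^k=d_j^k+(\alpha q/\bar L)d_{j+1}^k$ therefore satisfies
$$Y^k/\sigma_j=d_j^{t_j}/\sigma_j+S_k-S_{t_j}+O(n^{-20})\qquad(t_j\le k\le t_j').\tag{4.9}$$

In the first part, the total decrement in (4.6) is at most $\pi_+^k\le(\nu^k+\eta_1)_+$. Lemma 4.2 gives
$$\nu^k\ge-O(E_j)\qquad(t_j\le k\le t'_j).\tag{4.10}$$
By (4.8), it follows that $p^k\ge-Ah_j-o(h_j)$, and so $x_{j+1}^k\le2qh_j$. In particular, the stage cannot end before its first part does.

Suppose that $t_j'$ is reached, and let $l$ be the first time in the stage with $p^l>0$ or $\pi^l>0$. Coordinate $j+1$ is zero up to time $l$, so $l<t_j'$. Moreover, $p^l=O(\sigma_j)$ and $x_j^l=\beta_j+O(\sigma_j)$.

By (4.5) and (4.8), at least $ch_j/\sigma_j\ge cn^3$ steps between $l$ and $t_j'$ are accepted. By (4.6), each has $\nu^k\ge\nu^{t_j'}-O(E_j)$. Since $p^{t_j'}\le\eta_1$, (4.8) and (4.10) force
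$$\nu^{t_j'}=O(\sigma_j/n^2).$$
The identity $Y=d_{j+1}/\rho+\nu/A$, together with (4.7) for $l=t_j'$, now gives
$$d_{j+1}^k=\rho Y^{t_j'}+O(\sigma_j/n^2)\qquad(t_j'\le k\le t_{j+1}).\tag{4.11}$$
Divide by $\sigma_{j+1}=\rho\sigma_j$ and combine with (4.9) over the completed stages. The result is
$$d_{j+1}^{t_{j+1}}/\sigma_{j+1}=1+S_{t_{j+1}}+O(j/n^2).\tag{4.12}$$
This proves (4.2) for $j+1$ and closes the induction.

*Step 4: The duration of a stage.* In the first part, (4.9) and (4.12) give $Y^k\ge\sigma_j/2$. With (4.10), this implies $d_j^k\ge c\sigma_j$. In the rest of the stage, (4.11) gives $d_{j+1}^k\ge c\sigma_j$. By (4.8), the stage contains $O(h_j/\sigma_j)=O(n^7)$ accepted steps.

Consider a run of rejected steps within the stage. For a wall $\omega$, put $D_k=\max\{\omega(x^k),\omega(y^k),0\}$. After a rejected step with index $i$, the point $y^{k+1}$ is a convex combination of
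$$x^k-\frac{r_k}{L_i}e_i\qquad\text{and}\qquad y^k-\Big(\frac{s_k}{nL_i}+(1-\theta_k)\frac{r_k}{L_i}\Big)e_i.$$
If $i$ does not own $\omega$, Lemma 3.2(i) gives $D_{k+1}\le D_k$. If $i$ owns $\omega$, Lemma 3.2(ii) gives
$$D_{k+1}\le\Big(1-\frac{A^2}{n\bar L}\Big)D_k+\frac2\alpha.$$
Initially $D_k\le e^n$. By fairness, after $O(n^4)$ consecutive rejections every wall has $D_k=O(n)$. At that point,
$$H(\tilde x)\le H(y^k)\le b^Ty^k-1+O(n^3),\qquad H(w)\ge b^Tx^k-1-1/\alpha.$$
But $b^Tx^k-b^Ty^k=d_1^k+d_u^k\ge n^{-7}h-O(E_1)$, which is much larger than $n^3$. The step is therefore accepted.

Each stage thus lasts $O(n^{11})$ steps, and $\tau<t_1+N$.

*Step 5: The index rules.* By (4.5) and (4.7), each stage has $\sum_k|\xi_k|=O(1)$. Since $\xi_k=O(1/n)$, we have $\sum_{k<\tau}\xi_k^2=O(m/n)$ on every sample path.

Under uniform sampling, $S_{\min\{k,\tau\}}$ is a martingale, so $\mathbb ES_\tau^2=O(m/n)$. For small $c_0$, the probability that $|S_\tau|>1/4$ is at most $0.04$. Fairness fails among the first $h$ indices with probability at most $hne^{-n}=o(1)$. Hence, with probability at least $0.95$, the indices are fair and $\tau=t_m$.

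A sweeping order is always fair. Consider an accepted step in the first part of stage $j$ with $i_k\in\{j,j+1\}$. By Step 3, either $\pi_+^k=O(1)$ or
$$\eta_1\ge p^{k+1}\ge\big(1-\max\{A^2,B^2/\alpha\}\big)\pi^k.$$
So the terms $\chi_kn\kappa_i^k$ in (4.4) are $O(\eta_j)$ for $i\in\{j,j+1\}$. Throughout the first part, this gives
$$\pi^{k+1}-\pi^k=\chi_k\nu^k-A\kappa_j^k-B|\kappa_{j+1}^k|+O(\eta_j).$$
By (4.5), (4.7) and (4.10), the negative increments sum to $O(\sigma_j)$ in absolute value. Since $\pi_+^k=O(\sigma_j)$, the total variation of $\pi_+^k$ is $O(\sigma_j)$.

The partial sums of $\mathbf 1[i_k=j+1]-\mathbf 1[i_k=j]$ are at most $2$ in absolute value. Summation by parts shows that $S$ varies by $O(1/n)$ within each stage. Thus $|S_\tau|=O(m/n)<1/4$ for small $c_0$, and again $\tau=t_m$. □

### 4.3 The Main Results

It remains to show that $x_m$ stays large after time $t_m$. In the next lemma, $\tau'$ is the minimum of $K$ and the first time $k\ge t_m$ at which $x_m^k<\beta_m/2$ or $z_m^k<x_m^{t_m}$.

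**Lemma 4.4** *Suppose that the conclusions of Lemma 4.3 hold, that $\delta\le1/2$, and that the integer $K\ge h$ satisfies $K+h\sqrt K\le h_m/n$. Put $\lambda_k=\operatorname{cap}(y^k)_+/(1+\delta^2)$.*

(i) *For $t_m\le k<\tau'$,*
$$\partial_mH(y^k)=\delta\lambda_k,\qquad\partial_uH(y^k)=\lambda_k-1,\qquad\delta z_m^k\le h^3,\qquad\lambda_k=O(h^3+K).$$

(ii) *If*
$$J\equiv\sum_{t_m\le k<\tau'}\mathbf 1[i_k=m]\frac{\delta\lambda_k}{\theta_k}\le n^{-12}hh_m,\tag{4.13}$$
*then $\operatorname{err}(x^k)\ge h^2/5$ for all $0\le k\le K$.*

*Proof* (i) Since $\partial_uH\ge-1$ everywhere, $z_u^k\le k^2/(n\alpha)$. Lemma 3.1(i) gives $x_u^k\le h^2+3h$. Thus each $v\in\{x^k,y^k\}$ has $v_u\le h^2+O(K)$ and $v_m\ge\beta_m/2$.

Project $(v_m,v_u)$ onto the half-plane defined by the cap. The resulting $m$th coordinate is at least
$$(1-\delta^2)v_m-O(K)\ge\beta_m/4\ge qh_{m-1}.$$
Therefore $\operatorname{lev}_{m-1}\le0$ and $x_m\ge0$ can be dropped when projecting $v$ onto $Q$. This proves the two derivative formulas, and also shows that $\partial_mH(x^k)\ge0$.

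It follows that $\max\{x_m^k,z_m^k\}$ is nonincreasing. Its initial value is at most $\beta_m+2\sigma_m/\theta_{t_m}\le hh_m$, and $\delta hh_m\le h^3$. The remaining bounds follow.

(ii) By (4.1), (4.13) and $t_m\ge h/n^4$, we have $\theta_{t_m}J\le\sigma_m$. Hence, for $t_m\le k\le\tau'$,
$$z_m^k\ge x_m^{t_m}+\frac{\sigma_m}{2\theta_{t_m}}-\frac J{n\alpha}\ge x_m^{t_m}.$$
The second test in (2.1) gives $\sum_kr_k^2\le2\bar L(H(0)-F^*)=O(h^2)$. Each step either averages $x_m$ with $z_m$ and takes a gradient step, or only takes a gradient step. Consequently,
$$x_m^k\ge x_m^{t_m}-\frac{\theta_{t_m}J}\alpha-\frac1\alpha\sum_{l<K}|r_l|\ge\beta_m-h_m-O(\sigma_m+h\sqrt K)>\frac{\beta_m}2.$$
So $\tau'=K$, and $x_m^k\ge\beta_m/2$ for $t_m\le k\le K$. Before time $t_m$ we have $x_u^k\le h^2/8$. Lemma 3.1(ii) completes the proof. □

**Theorem 4.1** *Suppose that Assumption 2 holds, and let $\mu>0$. For every sufficiently large $n$, there are an instance of (P), a feasible $x^0$ and a minimizer $x^*\ne x^0$, with $f$ linear, $g$ the indicator of a polyhedron and $F$ having bounded level sets, such that Algorithm 1 satisfies*
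$$\operatorname{err}(x^k)\ge\frac{\|x^0-x^*\|^2}{20\,\mu\,n^{200}}\qquad\text{for all }0\le k\le e^{cn}.$$
*This holds for every sweeping order, and with probability at least $0.9$ under uniform sampling.*

*Proof* Take $\mu=1$, $h=n^{100}$ and $m=\lfloor c_0n\rfloor$, decreasing $c_0$ if necessary so that $h_m\le e^{n/2}$. Let $G=\rho^{m-1}=e^{\Theta(n)}$ and $K=\lfloor G^{1/4}\rfloor$. Then $h_m=hG$ and $\delta\le h/G$, so Lemma 4.4 applies on the event of Lemma 4.3. Part (i) gives
$$J=O\big(\delta K^2(h^3+K)\big)=O(h^4G^{-1/4})=o(1).$$
Thus (4.13) holds, and $\operatorname{err}(x^k)\ge h^2/5$ for $k\le K$. Finally, $\|x^0-x^*\|^2\le4h^4$ by Lemma 3.1. □

With the fixed constants $L_i=1/\mu$ and uniform sampling, [1, Theorem 4.2] brings $\mathbb E\operatorname{err}(x^k)$ below the same threshold in $O(n^{101})$ iterations.

The level set in Theorem 4.1 is exponentially large. A different choice of $h$ gives a bound in terms of its radius.

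**Theorem 4.2** *Suppose that Assumption 2 holds, $\mu>0$, and $n$ is sufficiently large. For every integer $K$ with $n^{150}\le K\le e^{cn}$, there is an instance of the same form on which, under uniform sampling and with probability at least $0.9$,*
$$\min_{0\le k\le K}\operatorname{err}(x^k)\ge\frac{c\,R^2}{\mu\,n^{40}K^{4/3}}.$$

*Proof* Take $\mu=1$ and $h=K^{2/3}$. Let $m$ be the least integer with $G\equiv\rho^{m-1}\ge n^{20}h$. Then $h_m=\Theta(n^{20}h^2)$ and $\delta\le n^{-20}$. For small $c$, the hypotheses of Lemmas 4.3 and 4.4 hold. Condition on a history up to time $t_m$ that satisfies the conclusions of Lemma 4.3.

We first bound $z_u$ from below. Suppose that it decreases at a step $t_m\le k<\tau'$. Then $\lambda_k>0$ and $\theta_k(z_u^k-z_u^{k+1})\le\lambda_k\le\operatorname{cap}(y^k)$, so
$$(1-\theta_k)\operatorname{cap}(x^k)+\theta_k\operatorname{cap}(z^{k+1})\ge0.$$
Lemma 3.1(i) gives $\operatorname{cap}(x^k)\le O(h)$. Hence $z_u^{k+1}\ge-\delta z_m^k-O(hK)\ge-O(h^3)$. Since $0\le z_u^{t_m}\le h^2$, this lower bound holds at all times from $t_m$ to $\tau'$.

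When $i_k=u$, the increment of $z_u$ is $(1-\lambda_k)/(n\theta_kL_u)$. Summing these increments gives
$$\sum_{t_m\le k<\tau'}\mathbf 1[i_k=u]\frac{\lambda_k}{\theta_k}=O\big(n(K^2+h^3)\big)=O(nh^3).$$
Both $\lambda_k$ and the event $k<\tau'$ are determined before $i_k$ is drawn. Replacing $u$ by $m$ therefore leaves the expectation of this sum unchanged, and
$$\mathbb EJ=O(n\delta h^3)=O(n^{-39}hh_m).$$
By Markov's inequality, (4.13) holds with conditional probability $1-o(1)$. On that event, all errors up to time $K$ are at least $h^2/5$. Lemma 3.1(i) gives $R=O(n^{20}h^2)$, and $h^2=K^{4/3}$. □

**Remark 4.1** On these instances, with $\mu=1$, the function $F$ is $\sqrt2$-Lipschitz on its domain. The bound of [1, Theorem 4.3] would read $O(n^{1.5}R^2/K^{1.5})$. Theorem 4.2 shows that the backtracking method violates it for $n^{300}\le K\le e^{cn}$. The theorems of [1] concern fixed constants and are not contradicted.

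## 5 Upper Bounds and a Correction

We now show that the exponential order in Theorem 4.1 is sharp for uniform sampling, and that the update of $z^k$ is responsible for it. Inequality (5.1) below is the standard estimate for accelerated coordinate descent; compare [6] and [1, Appendix A]. Part (ii) follows the argument of [11].

**Theorem 5.1** *Suppose that Assumption 1 holds, $\alpha\in(0,1)$, $\gamma>1$, and the indices are sampled uniformly. Let $x^*\in X^*$.*

(i) *With probability at least $0.9$, Algorithm 1 satisfies, for all $k\ge1$,*
$$H(x^k)-F^*\le\frac{e^{O(n)}\|x^0-x^*\|^2}{\mu(k+1)^2}.$$

(ii) *If $R<\infty$, then $\mathbb EH(x^k)-F^*\le2n\bar LR^2/(\mu k)$ for $k\ge1$.*

(iii) *If $L_i$ is replaced by $\bar L/\mu$ in step 3 only, then for $k\ge1$,*
$$\mathbb EH(x^k)-F^*\le\frac{2n^2\bar L\|x^0-x^*\|^2}{\mu(k+1)^2}.$$

*The same bounds hold with $F(T(x^k))$ in place of $H(x^k)$.*

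*Proof* Condition on the history before step $k$. Let $L_i^+$ be the estimate that backtracking would return if $i$ were selected. Suppose that step 3 would then use $\Lambda_i\ge L_i^+$. Write $\Delta_k=H(x^k)-F^*$ and, for $i=i_k$,
$$W=\frac{n^2\Lambda_i}2\big[(z_i^{k+1}-x_i^*)^2-(z_i^k-x_i^*)^2\big]=-\frac{ns_k}{\theta_k}(z_i^k-x_i^*)+\frac{s_k^2}{2\theta_k^2\Lambda_i}.$$
The first test in (2.1) gives $H(x^{k+1})\le H(y^k)-s_k^2/(2\Lambda_i)$. Averaging over $i$, we obtain
$$\mathbb E\Big[\frac{\Delta_{k+1}}{\theta_k^2}+W\Big]\le\frac{H(y^k)-F^*-\theta_k\langle\nabla H(y^k),z^k-x^*\rangle}{\theta_k^2}\le\frac{1-\theta_k}{\theta_k^2}\Delta_k.\tag{5.1}$$
The last inequality uses convexity and $y^k-\theta_k(z^k-x^*)=(1-\theta_k)x^k+\theta_kx^*$.

(i) Take $\Lambda_i=L_i^+$ and define, using the estimates before step $k$,
$$V_k=\frac{1-\theta_k}{\theta_k^2}\Delta_k+\frac{n^2}2\sum_iL_i(z_i^k-x_i^*)^2.$$
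Let $I_k$ indicate that $L_i^+>L_i$ for some $i$. By (5.1),
$$\mathbb EV_{k+1}\le V_k+\frac n2\sum_i(L_i^+-L_i)(z_i^k-x_i^*)^2\le\Big(1+\frac{\bar LI_k}{\alpha n}\Big)V_k.$$
Hence $V_k\exp\big(-\frac{\bar L}{\alpha n}\sum_{l<k}I_l\big)$ is a nonnegative supermartingale. By the maximal inequality, it stays at most $20V_0$ with probability at least $0.95$.

When $I_k=1$, an estimate increases with conditional probability at least $1/n$. There are at most $nl_*$ increases in total, so $\mathbb E\sum_kI_k\le n^2l_*$. Thus $\sum_kI_k\le20n^2l_*$ with probability at least $0.95$.

On both events, $V_k\le e^{O(n)}V_0$ for all $k$. The claim follows from $\Delta_k\le\theta_{k-1}^2V_k$ and $V_0=n^2\alpha\|x^0-x^*\|^2/(2\mu)$.

(ii) We may assume $R>0$. Monotonicity and convexity give $\Delta_k\le R\|\nabla H(x^k)\|$. By the second test in (2.1) and Jensen's inequality, the unconditional expectations satisfy
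$$\mathbb E\Delta_{k+1}\le\mathbb E\Delta_k-\frac{\mu(\mathbb E\Delta_k)^2}{2n\bar LR^2}.$$
While they are positive, their reciprocals increase by at least $\mu/(2n\bar LR^2)$ per step.

(iii) Take $\Lambda_i=\bar L/\mu$, and use this constant in place of $L_i$ in $V_k$. Then (5.1) gives $\mathbb EV_k\le V_0$. □

## 6 Conclusions

Coordinate-wise backtracking does not preserve the guarantees of MACGD-FB, even when the smoothing parameter is valid and every estimate changes by only a constant factor. Under Assumption 2 and uniform sampling, the worst-case number of iterations needed to reach the accuracy of Theorem 4.1 with probability $0.9$ is $e^{\Theta(n)}$. Using a fixed constant in the update of $z^k$ makes it polynomial.

The lower bounds are asymptotic, and we have not optimized the powers of $n$. They are consistent with the good performance observed in [1]. The construction does not cover the initialization $\alpha=0.6$ used in the inpainting experiment there. Also, for bounds on $\mathbb EH(x^k)-F^*$ of the form $\mathrm{poly}(n)R^2/(\mu k^p)$, we have shown only that the best exponent lies between $1$ and $4/3$.

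## Appendix A: Proof of Lemma 4.1

As long as $x^k$, $y^k$ and the trial points lie in $Q$, the gradient is $b$, both tests pass, and only coordinates $1$ and $u$ move. These coordinates of $x^k$ and $z^k$ remain nonnegative. For $i\in\{1,u\}$, the difference $v^k=z_i^k-x_i^k$ satisfies
$$v^{k+1}=(1-\chi_k\theta_k)v^k+\frac{\mathbf 1[i_k=i]}\alpha\Big(\frac1{n\theta_k}-1\Big).$$
By (2.2), the last term can be negative only for $k<2n$, and it is always at least $-1/\alpha$. Hence $-2n/\alpha\le v^k\le k^2/(n\alpha)$, which gives
$$d_i^k\le O(k/n),\qquad x_i^k=O(k^2/n+k).\tag{A.1}$$

For $k\ge8n^2$, selecting $i$ adds more than $k/(4n\alpha)\ge2n/\alpha$ to $v$. By fairness, both strides are positive from time $9n^2$ on. Since $H(\tilde x)-H(w)=-d_1^k-d_u^k$, all these later steps are accepted.

For $k\ge40n^2$, the interval $[k/2,k)$ contains $\Omega(k/n^2)$ selections of $i$. Each contributes $\Omega(k/n)$ to $v$, and the product of the factors $1-\theta_l$ over this interval is bounded below by a positive constant. Thus $v^k\ge ck^2/n^3$. Multiplying by $\theta_k$ and summing over the accepted steps, we obtain for $k\ge80n^2$
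$$d_i^k\ge ck/n^3,\qquad x_i^k\ge ck^2/n^3.\tag{A.2}$$

For $k<\min\{t_1,h/n^2\}$, (A.1) shows that $x^k$, $y^k$ and the trial points have first coordinate at most $\beta_1-h+o(h)$ and $u$th coordinate $O(h^2/n^5)$. They therefore lie in $Q$, which justifies the computation by induction.

Finally, $\beta_1-h=\Theta(h^2/n^8)$. By (A.1) and (A.2),
$$c\,hn^{-3.5}\le t_1\le O(hn^{-2.5}).$$
Substituting these bounds into (A.1) and (A.2) gives the stated bounds on $d_i^{t_1}$. □
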